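\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Nm}{\operatorname{Nm}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
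\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Sharp Memory--Sample Tradeoff for\\ Tensor Linear Systems at High Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kaczmarz methods solve a linear system while remembering almost nothing about the equations they have read. We ask how much convergence additional memory can buy. The setting is a real t-product system with an $\ell\times p\times n$ unknown, whose row slices are drawn independently and seen once. For Gaussian row slices, the least number $S$ of bits that must be kept between slices in order to reach error $\varepsilon$ from $T$ slices satisfies
\[
T S=(1+o(1))\,\frac{n\ell^3}{6}\,\log_2\frac1\varepsilon ,
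\]
provided that $\ell\ll T\ll \ell^2/p$ and $\log(1/\varepsilon)\gg (T/\ell)\log(nT)$. The underlying lower bound is non-asymptotic. It holds for every algorithm and for every row distribution with a bounded density and finite variance. The matching algorithm keeps a sliding window of equations in triangular form and stores each diagonal to a different precision. The case $n=1$ gives the sharp constant for ordinary noiseless linear regression in the same regime. With $O(n\ell^2)$ bits of memory, the lower bound shows that tensor randomized Kaczmarz reads an optimal number of Gaussian slices up to a logarithmic factor.
\end{abstract}

\section{Introduction}
Row-action methods are chosen for one reason above all others: the system does not fit in memory. A Kaczmarz iteration reads an equation, corrects the iterate, and discards the equation. Gaussian elimination does the opposite. It keeps everything it has read, and it finishes as soon as it has seen as many generic equations as there are unknowns.

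Block methods, subspace accelerations and iterative refinement lie between these extremes. Each spends some storage in order to read fewer equations. A convergence guarantee for one such method does not tell us whether its storage is well spent. For that we need to know the best convergence available to \emph{any} method with the same memory.

We determine this quantity, including its leading constant, for tensor linear systems that are streamed once and solved to high precision. Matrix systems are a special case.

\subsection{Randomized Kaczmarz and memory}
Consider a consistent system in $\ell$ unknowns with independent Gaussian rows. The randomized Kaczmarz method \cite{Kaczmarz,SV} reaches error $\varepsilon$ after $O(\ell\log(1/\varepsilon))$ rows and stores only its iterate. Elimination needs $\ell$ rows and stores order $\ell^2$ numbers.

Lower bounds that explain such gaps begin with the work of Raz on linear systems over $\F_2$ \cite{Raz16,Raz17}. Over the reals, Sharan, Sidford and Valiant \cite{SSV} proved that $\ell^2/4$ bits of memory force $\Omega(\ell\log\log(1/\varepsilon))$ rows for a range of small $\varepsilon$. They asked whether the Kaczmarz count is optimal. Dagan, Kur and Shamir \cite{DKS} proved a quadratic memory bound for one pass over a square system. Two recent preprints answer the question of \cite{SSV} up to constants. For each fixed $A$, a memory of $A\ell^2$ bits forces $\Omega_A(\ell\log(1/\varepsilon))$ Gaussian rows \cite{OAI1}, and a memory of $o(\ell^2)$ bits forces at least $2^{-16}\ell\log_2(1/\varepsilon)$ rows \cite{OAI2}.

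These theorems concern memories too small to improve on the order of the Kaczmarz rate. They leave open the range from $\ell^2$ bits up to $\ell^2\log(1/\varepsilon)$ bits, across which the number of rows falls from the Kaczmarz count to $\ell$. That range is our subject.

\subsection{Tensor linear systems}
The t-product of Kilmer and Martin \cite{KM} multiplies third-order tensors as matrices whose entries are tubes, with tubes multiplied by circular convolution. Ma and Molitor \cite{MM} studied the system
\begin{equation}\label{eq:system}
\cA\cX=\cB,
\end{equation}
where $\cX$ has size $\ell\times p\times n$ and each row slice $\cA_{i::}$ has size $1\times\ell\times n$. Their tensor randomized Kaczmarz method (TRK) is the iteration
\begin{equation}\label{eq:trk}
\cX^{t+1}=\cX^t-\cA_{i_t::}^*\left(\cA_{i_t::}\cA_{i_t::}^*\right)^{-1}\left(\cA_{i_t::}\cX^t-\cB_{i_t::}\right).
\end{equation}
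They proved linear convergence in expectation. They observed that \eqref{eq:system} splits into smaller systems in the Fourier domain, which can be solved separately. They also found experimentally that TRK outperforms the matrix method when both measurement operators take the same storage. Later work accelerates the iteration by retaining earlier iterates \cite{WSHX}.

The tensor setting adds two questions to the matrix one. First, all Fourier systems share one memory, and an algorithm may store arbitrary functions of their combined data. A lower bound for a single system does not say what such pooling can achieve. Second, the advantage over matrix measurements in \cite{MM} compares two particular algorithms. One would like to know how large it is when the best algorithm is used on each side.

\subsection{Contributions}
Put $b=\log_2(1/\varepsilon)$ and $V=(\ell^3-\ell)/6$. Suppose that $T\ge2\ell$ independent Gaussian row slices are streamed once. Let $S^*$ be the least number of bits, kept between slices, that suffices for error $\varepsilon$ with a fixed success probability. We prove that
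\begin{equation}\label{eq:summary}
\frac{nVb}{T+\ell}-O(n\ell^2\lambda)\ \le\ S^*\ \le\ \frac{nVb}{T-\ell+1}+n\ell p\,b+O\big(n\ell(\ell+p)\lambda\big),
\end{equation}
where $\lambda$ is logarithmic in $n,\ell,p,T$ and $b$. The term $n\ell pb$ is the size of the answer. The two sides agree to leading order when $\ell\ll T\ll\ell^2/p$ and $b\gg(T/\ell)\log(nT)$ (Corollary~\ref{cor:sharp}). In this regime pooling the Fourier systems saves nothing to leading order. The tensor structure itself lowers the optimal product $TS$ by a factor of $n^2$, when the precision is high enough for the corollary to apply to the unstructured system as well.

The lower bound (Theorem~\ref{thm:lower}) uses neither rotational invariance nor independence of the Fourier slices. It holds for all row distributions with a bounded density and finite variance. The upper bound (Theorem~\ref{thm:upper}) comes from an explicit algorithm, graded window elimination. We know of no earlier determination of the leading constant of this tradeoff, even for $n=1$.

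The logarithm $\lambda$ is a limitation. When $S=O(n\ell^2\lambda)$, our lower bound is tight only up to this factor. For one Gaussian matrix system with $O(\ell^2)$ bits, the bound of \cite{OAI1} is stronger by the same factor.

Several ingredients have precedents. Charging a memory state for its information about earlier samples is a standard idea in streaming lower bounds \cite{BGW,BBS}. High moments of projected posterior densities appear in \cite{SSV}, following \cite{Raz17}. Lemma~\ref{lem:sweep} is a triangular relative of Drury's multilinear formula for $k$-plane transforms \cite{Drury}. The new step is Lemma~\ref{lem:window}, which compares past and future windows of all lengths at once while paying for the memory only once. The algorithm combines the sliding window of affine projection filters \cite{OU} with a rounding step modeled on size reduction of lattice bases \cite{LLL}.

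\section{Background and notation}

\subsection{Notation}
Tensors are calligraphic and matrices are bold. The index $t$ counts time and $k$ labels frequencies. We write $\norm{\cdot}_F$ for the Frobenius norm, $\norm{\cdot}$ for the spectral norm and $|\cdot|$ for the Euclidean norm. The letters $c,C,C_0,C_1$ denote positive absolute constants. We assume $\ell\ge2$ and $0<\varepsilon\le1/2$, and we set
\begin{equation}\label{eq:V}
N=n\ell,\qquad b=\log_2\frac1\varepsilon,\qquad
V=\frac{\ell^3-\ell}{6}=\sum_{1\le i<j\le\ell}(j-i)=\sum_{w=1}^{\ell-1}w(\ell-w).
\end{equation}
The first sum will arise in the algorithm and the second in the lower bound. The \emph{grid of mesh $h$} is $h\mathbb{Z}$ in $\R$ and $h(\mathbb{Z}+\mathrm{i}\mathbb{Z})$ in $\C$.

\subsection{Tensor linear algebra}
\begin{definition}[\cite{KM}]
The t-product of $\cA\in\R^{m\times\ell\times n}$ and $\cX\in\R^{\ell\times p\times n}$ has frontal slices $(\cA\cX)_{::j}=\sum_{j'=0}^{n-1}\cA_{::j-j'}\cX_{::j'}$, with indices taken modulo $n$.
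\end{definition}

For $0\le k\le n/2$, let $\widehat{\mX}_k=\sum_j e^{-2\pi\mathrm{i}jk/n}\cX_{::j}$. Its entries lie in the field $\F_k$, which is $\R$ if $2k\in\{0,n\}$ and $\C$ otherwise. Let $\beta_k\in\{1,2\}$ be the real dimension of $\F_k$, so that $\sum_k\beta_k=n$. The convolution theorem and Parseval's identity give the following.

\begin{fact}\label{fact:fourier}
We have $\widehat{(\cA\cX)}_k=\widehat{\mA}_k\widehat{\mX}_k$ and $\norm{\cX}_F^2=\frac1n\sum_k\beta_k\|\widehat{\mX}_k\|_F^2$. The map $\cX\mapsto(\widehat{\mX}_k)_k$ is a real-linear bijection onto $\prod_k\F_k^{\ell\times p}$ with singular values in $[1,\sqrt n]$.
\end{fact}

We write $a_{t,k}$ and $y_{t,k}$ for the $k$th Fourier slices of $\cA_{t::}$ and $\cB_{t::}$. Each row slice thus supplies one equation $a_{t,k}\widehat{\mX}_k=y_{t,k}$ at every frequency.

\subsection{Solvers with bounded memory}
The row slices $\cA_{1::},\dots,\cA_{T::}$ are independent and identically distributed, and $\cB_{t::}=\cA_{t::}\cX$. We call them \emph{Gaussian} if their entries are independent standard normal variables.

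\begin{definition}\label{def:solver}
A \emph{solver with $S$ bits} has states $M_0,\dots,M_T$ in a set of size at most $2^S$. The state $M_t$ is a measurable function of $t$, $M_{t-1}$, $\cA_{t::}$ and $\cB_{t::}$. The output $\widetilde\cX$ is a function of $M_T$. These functions and $M_0$ may depend on a random seed that is independent of the data. The solver \emph{reaches error $\varepsilon$ with probability $\delta$} if
\[
\mathbb{P}\big(\|\widetilde\cX-\cX\|_F\le\varepsilon\big)\ge\delta\qquad\text{whenever }\norm{\cX}_F\le1 .
\]
\end{definition}

This is the finite-state model of \cite{SSV,OAI1}. Only memory carried from one slice to the next is counted. Computation within a step is exact and unrestricted. A discarded slice cannot be requested again.

\section{Graded window elimination}
The algorithm treats each frequency separately. It keeps the $\ell$ most recent equations, newest first, reduced to a system $\mU\widehat{\mX}_k\approx\mZ$ with $\mU$ unit upper triangular.

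Suppose we want the error to shrink by a factor $\gamma$ per slice. The equation in position $j$ then needs to hold only to an accuracy $\gamma^{-(j-i)}$ times coarser than the newer equation in position $i<j$. We can therefore add a multiple of size about $\gamma^{j-i}$ of equation $j$ to equation $i$ without harming it. Graded window elimination (GWE) uses this freedom to move $\mU_{ij}$ onto a grid of mesh about $\gamma^{j-i}$. The entry then costs about $(j-i)\log_2(1/\gamma)$ bits, and by \eqref{eq:V} the whole triangle costs about $V\log_2(1/\gamma)$ bits per real dimension.

To start the window, the algorithm draws $\ell$ artificial Gaussian row slices, indexed by $1-\ell\le t\le0$, and gives them zero right-hand sides. For $0\le t\le T$, let $\mA_{t,k}$ be the $\ell\times\ell$ matrix with rows $a_{t,k},a_{t-1,k},\dots,a_{t-\ell+1,k}$. The method is stated in Algorithm~\ref{alg:gwe}.

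\begin{algorithm}[t]
\begin{algorithmic}
\State \textbf{Input:} a stream of $T$ row slices and parameters $\gamma,\eta,\varepsilon'\in(0,1)$
\For{$t=0,1,\dots,T$}
  \For{each frequency $k$, with its own array $[\mU\mid\mZ]$}
    \If{$t=0$}
      \State Set $[\mU\mid\mZ]=[\mA_{0,k}\mid 0]$
    \Else
      \State Delete the last row and insert $[a_{t,k}\mid y_{t,k}]$ as the first row
    \EndIf
    \State Eliminate without pivoting, so that $\mU$ is unit upper triangular
    \For{$i=1,\dots,\ell-1$}
      \For{$j=i+1,\dots,\ell$}
        \State Let $\mU_{ij}+\mE_{ij}$ be a point nearest to $\mU_{ij}$ in the grid of mesh $\eta\gamma^{j-i}$
        \State Add $\mE_{ij}$ times row $j$ of $[\mU\mid\mZ]$ to row $i$
      \EndFor
    \EndFor
    \State Round the entries of $\mZ$ to the grid of mesh $\eta\varepsilon'$
  \EndFor
\EndFor
\State \textbf{Output:} the real tensor $\widetilde\cX$ whose Fourier slices are the matrices $\mU^{-1}\mZ$
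\end{algorithmic}
\caption{Graded window elimination}
\label{alg:gwe}
\end{algorithm}

Elimination without pivoting means left multiplication of $[\mU\mid\mZ]$ by an invertible lower triangular matrix. The following condition makes this step well defined.

\begin{assumption}\label{ass:regular}
For a given $\kappa\ge1$, every matrix $\mA_{t,k}$ with $0\le t\le T$ has norm at most $\kappa$, and each of its leading principal submatrices has an inverse of norm at most $\kappa$.
\end{assumption}

The next two facts are proved in Appendix~\ref{app:facts}.

\begin{fact}\label{fact:regular}
Let $0<\delta'<1$. If the row slices have a density, then Assumption~\ref{ass:regular} holds with probability at least $1-\delta'$ for some finite $\kappa$. For Gaussian row slices one may take $\kappa=(n\ell T/\delta')^C$.
\end{fact}

\begin{fact}\label{fact:lu}
Let $\kappa\ge1$. Suppose that $\norm{\mG}\le2\kappa$ and that all leading principal submatrices of $\mG$ have inverses of norm at most $2\kappa$. Write $\mG=\mL\mU$ with $\mL$ lower triangular and $\mU$ unit upper triangular. Then all entries of $\mL$, $\mL^{-1}$ and $\mU$ have modulus at most $\Gamma:=10\kappa^3$.
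\end{fact}

\section{Convergence}

\begin{theorem}\label{thm:upper}
Let $T\ge2\ell$ and $\norm{\cX}_F\le1$, and suppose that Assumption~\ref{ass:regular} holds. Run Algorithm~\ref{alg:gwe} with
\[
\eta=\frac1{4\kappa\ell^4\Gamma^2},\qquad
\varepsilon'=\frac{\varepsilon}{4\kappa^2\sqrt{n\ell p}},\qquad
\gamma=(\varepsilon')^{1/(T-\ell+1)} .
\]
Then $\|\widetilde\cX-\cX\|_F\le\varepsilon$. The states between slices lie in a fixed set of size at most $2^S$, where
\begin{equation}\label{eq:upper}
S=\frac{nVb}{T-\ell+1}+n\ell p\,b+Cn\ell(\ell+p)\ln(n\ell p\kappa).
\end{equation}
\end{theorem}

If the assumption fails and a pivot vanishes or the state leaves this set, we let the algorithm enter a failure state. It is then a solver in the sense of Definition~\ref{def:solver}.

The proof is a backward error analysis. We regard each rounding as a small change of the original equations in the window. The grading of the meshes ensures that the large residuals of old equations cannot spoil the small residuals of new ones.

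\begin{proof}
Fix a frequency $k$. Put $\rho=2\kappa\sqrt n$ and $\omega_s=\max\{\varepsilon',\min\{1,\gamma^s\}\}$. The sequence $\omega_s$ is nonincreasing, and
\begin{equation}\label{eq:omega}
\gamma^j\omega_{s-j}\le\omega_s\qquad\text{for all }j\ge0 .
\end{equation}
For the analysis we maintain an array $[\mG\mid\mH]=\mL[\mU\mid\mZ]$, where $\mL$ is invertible and lower triangular. At time $t$, its row $i$ is associated with the slice $s=t-i+1$. Let $\mR=\mG\widehat{\mX}_k-\mH$. A row takes part in at most $\ell$ rounding phases before it is deleted. We claim that after $h$ of them,
\begin{enumerate}
\item[(a)] its entries in $\mG$ differ from those of $a_{s,k}$ by at most $h/(4\kappa\ell^2)$;
\item[(b)] its entries in $\mR$ have modulus at most $\big(\frac12+\frac h{2\ell}\big)\rho\,\omega_s$.
\end{enumerate}

A true equation enters with residual zero. An artificial one enters with residual at most $\kappa\sqrt n=\rho/2$, by Fact~\ref{fact:fourier}. So the claims hold for $h=0$. Because $\mL$ is lower triangular, deleting the last row and inserting a first row in both arrays preserves a relation of the form $[\mG\mid\mH]=\mL[\mU\mid\mZ]$. Elimination leaves $[\mG\mid\mH]$ unchanged.

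Claim (a) gives $\norm{\mG-\mA_{t,k}}\le1/(4\kappa)$. Hence $\mG$ satisfies the hypotheses of Fact~\ref{fact:lu}. Elimination is therefore possible, and afterwards the entries of $\mL$, $\mL^{-1}$ and $\mU$ are at most $\Gamma$ in modulus.

Rows are rounded from the top down, so row $j$ is still unchanged when it is added to row $i<j$. This addition does not alter the entries of row $i$ to the left of column $j$. The rounding phase thus puts every $\mU_{ij}$ on its grid, and it replaces $[\mU\mid\mZ]$ by
\[
(\mI+\mE)[\mU\mid\mZ]+[0\mid\mD],\qquad |\mE_{ij}|\le\eta\gamma^{j-i},\quad |\mD_{ij}|\le\eta\varepsilon',
\]
with $\mE$ strictly upper triangular. We keep $\mL$ fixed during this phase. Then $\mG$ changes by $\mL\mE\mU$, whose entries are at most $\ell^2\Gamma^2\eta=1/(4\kappa\ell^2)$. This proves (a).

The residual changes by $\mL\mE\mL^{-1}\mR-\mL\mD$. By (b), row $i$ of $\mR$ is bounded entrywise by $\rho\,\omega_{t-i+1}$, which is nondecreasing in $i$. Multiplication by the lower triangular matrix $\mL$ or $\mL^{-1}$ preserves a bound of this form up to a factor $\ell\Gamma$. By \eqref{eq:omega}, multiplication by $\mE$ preserves it up to a factor $\ell\eta$. So the change in the row associated with $s$ is at most
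\[
\ell^3\Gamma^2\eta\rho\,\omega_s+\ell\Gamma\eta\varepsilon'\le2\ell^3\Gamma^2\eta\rho\,\omega_s\le\frac{\rho\,\omega_s}{2\ell}.
\]
This proves (b).

At time $T$, every row in the window has $\omega_s=\varepsilon'$. Hence
\[
\|\widehat{\mX}_k-\mU^{-1}\mZ\|_F=\|\mG^{-1}\mR\|_F\le2\kappa\sqrt{\ell p}\,\rho\,\varepsilon'=\varepsilon .
\]
This holds at every frequency, so Fact~\ref{fact:fourier} gives $\|\widetilde\cX-\cX\|_F\le\varepsilon$.

It remains to count states. Fact~\ref{fact:lu} also applies after rounding. So each real coordinate of $\mU_{ij}$ takes at most $3\Gamma/(\eta\gamma^{j-i})$ values. The entries of $\mZ=\mU\widehat{\mX}_k-\mL^{-1}\mR$ are at most $2\ell\Gamma\rho$ in modulus, so each of their real coordinates takes at most $6\ell\Gamma\rho/(\eta\varepsilon')$ values. Since $\sum_k\beta_k=n$, the number of bits is at most
\[
nV\log_2(1/\gamma)+n\ell p\,b+Cn\ell(\ell+p)\ln(n\ell p\kappa).
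\]
Substituting $\gamma$ and using $V/(T-\ell+1)\le\ell^2$ gives \eqref{eq:upper}.
\end{proof}

\begin{remark}
A more familiar approach is iterative refinement \cite{Moler}: solve each batch of $\ell$ equations to $v$ bits and then restart. A reduced echelon form with $w$ rows has $w(\ell-w)$ free entries, so this uses about $v\ell^2/4$ bits per real system at its peak. The average over a batch is about $v\ell^2/6$. GWE runs at this average at all times. The next section shows that no encoding does better to leading order.
\end{remark}

\section{A matching lower bound in the Fourier domain}

\begin{assumption}\label{ass:density}
The row slices satisfy $\E\norm{\cA_{t::}}_F^2\le N$, and they have a density on $\R^N$ bounded by $e^{KN}$ for some $K\ge0$.
\end{assumption}

Gaussian slices have $K=0$. A centered Gaussian slice whose covariance has eigenvalues in $[\sigma^2,1]$ has $K\le\ln(1/\sigma)$. After rescaling, every distribution with a bounded density and finite variance satisfies the assumption for some $K$.

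\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:density}, suppose that a solver with $S$ bits reaches error $\varepsilon$ with probability $\delta>0$ from $T\ge1$ row slices. Then
\begin{equation}\label{eq:lower}
(T+\ell)\left(S+Cn\ell^2\lambda\right)\ \ge\ n\,\frac{\ell^3-\ell}{6}\,\log_2\frac1\varepsilon,
\qquad\lambda:=K+\ln\frac{n\ell Tb}{\delta}.
\end{equation}
\end{theorem}

The proof follows the volume of the set of solutions that remain plausible given the state $M_t$ and a window of $w$ equations. The last $w$ equations may cut this volume less than the next $w$ equations do, because the solver has already used them. We show that the product of these discrepancies over all $w$ is at most about $2^S$. On the other hand, the solver can make progress only through these discrepancies. Summing over time produces the factor $\sum_w w(\ell-w)$.

\subsection{Notation and preliminary facts}\label{sec:prelim}
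We may assume $S\le nVb$, since otherwise \eqref{eq:lower} holds. Draw the first column slice of $\cX$ uniformly from the unit ball and set the other column slices to zero. Fix a value of the random seed for which the solver succeeds with probability at least $\delta$ on this input.

Let $\bA=\prod_k\F_k$, with componentwise multiplication. It has real dimension $n$. By Fact~\ref{fact:fourier}, the unknown becomes a vector $x\in\bA^\ell\cong\R^N$. It is uniform on an ellipsoid $\Omega$ that lies between the centered balls of radii $1$ and $\sqrt n$. The rows $a_t\in\bA^\ell$ have a density bounded by $e^{KN}$ and satisfy $\E|a_t|^2\le nN$. The solver observes $a_t$ and $a_t\cdot x\in\bA$, where the dot product is bilinear. On success its output satisfies $|\tilde x-x|\le\sqrt n\,\varepsilon$.

Extend the sequence of independent rows to all integers $t$. Put $M_t=M_0$ for $t\le0$ and $M_t=M_T$ for $t\ge T$. For $0\le t-s\le\ell-1$, define
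\[
E(s,t]=\{\xi\in\bA^\ell:\ a_j\cdot\xi=0\text{ for }s<j\le t\}.
\]
Almost surely, this is a product over $k$ of subspaces of $\F_k^\ell$ of dimension $\ell-(t-s)$. Given the rows, knowing the coset $x+E(s,t]$ is the same as knowing the observations at the times in $(s,t]$. For a subspace $E$ and a function $g\ge0$, write
\[
\av{g}_E=\int_Eg(x+\xi)\,d\xi ,
\]
with Lebesgue measure on $E$.

For a state $m$ and a point $x'\in\Omega$, consider the probability that the solver is in state $m$ at time $t$ when the solution is $x'$, conditional on the last $u$ rows $a_{t-u+1},\dots,a_t$. Let $g_{t,u}(x')\in[0,1]$ be this probability evaluated at the actual state $m=M_t$. Set $g_{t,u}=0$ outside $\Omega$. For $u,r\ge0$ with $u+r\le\ell-1$, define the \emph{posterior volume}
\begin{equation}\label{eq:D}
D_t(u,r)=\frac{\av{g_{t,u}}_{E(t-u,t+r]}}{g_{t,u}(x)} .
\end{equation}
It is almost surely positive and finite. It measures the uncertainty left by $M_t$ together with $u$ past equations and $r$ future equations.

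\begin{fact}\label{fact:posterior}
Let $E=E(t-u,t+r]$.
\begin{enumerate}
\item[(i)] Let $q\ge0$ be a function on $x+E$ with integral at most $1$. Suppose that $q$ is determined by $M_t$, the rows after time $t-u$, and the coset $x+E$. Then $\E[q(x)D_t(u,r)]\le1$.
\item[(ii)] $\E[1/g_{t,u}(x)]\le2^S$ and $\E[\av{1_\Omega}_E/\av{g_{t,u}}_E]\le2^S$.
\item[(iii)] $\E[1/\av{1_\Omega}_E]\le(nN)^{N/2}$.
\end{enumerate}
\end{fact}

\begin{proof}
Condition on $M_t$ and the rows after time $t-u$. By Bayes' rule, $x$ then has a density proportional to $g_{t,u}$. If we also condition on the coset, $x$ has density $g_{t,u}/\av{g_{t,u}}_E$ on it. The value of this density at $x$ is $1/D_t(u,r)$, which gives (i).

Both quantities in (ii) are reciprocals of a conditional probability of the observed value of $M_t$. In the first we condition on those rows and $x$, and in the second on those rows and the coset. The expectation of such a reciprocal is at most the number of states.

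Given the rows, the expectation in (iii) is the volume of the projection of $\Omega$ onto $E^\perp$, divided by the volume of $\Omega$. This ratio is at most $(2\sqrt n)^N/(2/\sqrt N)^N$.
\end{proof}

Set $\Lambda=(n\ell T/\delta)^{C_0}$, so that $\ln\Lambda\le C_0\lambda$. Call an event \emph{typical} if it fails with probability at most $1/\Lambda$. By Markov's inequality, a nonnegative random variable is typically at most $\Lambda$ times its expectation, or $\Lambda$ times a conditional expectation. In particular, $|a_t|\le\Lambda$ is typical when $C_0\ge2$.

The proof uses at most $Cn\ell^2(T+\ell)$ typical events. We choose $C_0$ so large that the probability that any of them fails is less than $\delta$. \emph{From now on we work on the event that all of them hold.} This event intersects the event that the solver succeeds.

\subsection{Comparing past and future equations}
We first need a deterministic inequality. For $s\in\bA$, put $\Nm(s)=\prod_k|s_k|^{\beta_k}$. The measure $ds/\Nm(s)$ is the Haar measure of the group of invertible elements of $\bA$. In particular, it is invariant under $s\mapsto z/s$ for every invertible $z$.

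\begin{lemma}\label{lem:sweep}
Let $d\ge2$. For $0\le r\le d-2$, let $f_r\ge0$ be a Borel function of $(\xi_{r+1},\dots,\xi_d)\in\bA^{d-r}$. For $\alpha\in\bA^d$ with invertible entries, let $F_r(\alpha)$ be the integral of $f_r$ over the subspace $\{\sum_{j>r}\alpha_j\xi_j=0\}$. Then, for every invertible $\alpha_d$,
\[
\int_{|\alpha|\le\Lambda}\ \prod_{r=0}^{d-2}F_r(\alpha)\,d\alpha_1\cdots d\alpha_{d-1}
\ \le\ \Lambda^{n(d-1)}\prod_{r=0}^{d-2}\int\frac{f_r(\xi)}{\Nm(\xi_{r+1})}\,d\xi .
\]
\end{lemma}

\begin{proof}
Put $\xi'=(\xi_{r+2},\dots,\xi_d)$ and $z=-\sum_{j>r+1}\alpha_j\xi_j$. The subspace is the graph $\xi_{r+1}=z/\alpha_{r+1}$. At frequency $k$, the Jacobian of this parametrization is
\[
\left(\frac{|(\alpha_{r+1,k},\dots,\alpha_{d,k})|}{|\alpha_{r+1,k}|}\right)^{\beta_k}.
\]
For $|\alpha|\le\Lambda$ we therefore have $F_r(\alpha)\le\Lambda^nI_r$, where
\[
I_r=\frac1{\Nm(\alpha_{r+1})}\int f_r(z/\alpha_{r+1},\xi')\,d\xi' .
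\]
Since $\alpha_d$ is invertible, so is $z$ for almost every $\xi'$. The invariance of Haar measure gives
\[
\int_{\bA}I_r\,d\alpha_{r+1}=\int\frac{f_r(\xi)}{\Nm(\xi_{r+1})}\,d\xi ,
\]
and the right side does not depend on $\alpha$. The factor $I_r$ depends only on $\alpha_{r+1},\dots,\alpha_d$. So we can integrate $\prod_rI_r$ over $\alpha_1$, then over $\alpha_2$, and so on, removing one factor at each step.
\end{proof}

Each coordinate of a row is used once in this lemma. This is why a single factor $2^S$ pays for all window lengths in the next one.

\begin{lemma}\label{lem:window}
On the event fixed in Section~\ref{sec:prelim}, for every $1\le t\le T+\ell$,
\[
\prod_{w=1}^{\ell-1}\frac{D_t(w,0)}{D_t(0,w)}\ \le\ 2^S\,e^{Cn\ell^2\lambda}.
\]
\end{lemma}

\begin{proof}
We exchange past equations for future ones, one row at a time. Fix $0\le u\le\ell-2$, and put
\[
d=\ell-u,\qquad a=a_{t-u},\qquad g=g_{t,u},\qquad g^+=g_{t,u+1}.
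\]
We will show that
\begin{equation}\label{eq:onerow}
\prod_{r=0}^{d-2}\frac{D_t(u+1,r)}{D_t(u,r+1)}\ \le\ \frac{g^+(x)}{g(x)}\,e^{CN\lambda}.
\end{equation}
This implies the lemma. Indeed, multiply \eqref{eq:onerow} over $u$. On the left, the factors with $u+r+1=w$ telescope to $D_t(w,0)/D_t(0,w)$. On the right, the ratios telescope to $g_{t,\ell-1}(x)/g_{t,0}(x)$. This is at most $1/g_{t,0}(x)$, which is typically at most $\Lambda2^S$ by Fact~\ref{fact:posterior}(ii).

Write $E_r=E(t-u,t+r]$ for $0\le r\le d-1$ and $E_r'=E(t-u-1,t+r]$ for $0\le r\le d-2$. Apply Gram--Schmidt at each frequency. This gives orthonormal coordinates $(\xi_1,\dots,\xi_d)\in\bA^d$ on $E_0$, determined by the rows after time $t-u$, in which
\[
E_r=\{\xi_1=\dots=\xi_r=0\}.
\]
On $E_0$, write $a\cdot\xi=\sum_j\alpha_j\xi_j$. Then $E_r'=\{\xi\in E_r:\sum_{j>r}\alpha_j\xi_j=0\}$. The entries $\alpha_1,\dots,\alpha_d$ are $d$ of the $\ell$ coordinates of $a$ after a unitary change of basis at each frequency.

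\emph{Step 1: replace $g^+$ by $g$.} Apply Fact~\ref{fact:posterior}(i) to $D_t(u+1,r)$ with $q=g/\av{g}_{E_r'}$. The denominator is almost surely positive, because $g(x)>0$ and $x$ has a conditional density on the coset. Typically, then,
\begin{equation}\label{eq:step1}
D_t(u+1,r)\le\Lambda\,\frac{\av{g}_{E_r'}}{g(x)} .
\end{equation}

\emph{Step 2: remove thin slabs.} Let $\theta=4^{-S}e^{-C_1N\lambda}$. For $\xi\in E_r$, put
\[
f_r(\xi)=g(x+\xi)\,\mathbf{1}\{|\xi_{r+1,k}|\ge\theta\text{ for all }k\}.
\]
Let $F_r(\alpha)$ be the integral of $f_r$ over $E_r'$, as in Lemma~\ref{lem:sweep}. A crude volume estimate, given in Appendix~\ref{app:slab}, shows that for a suitable $C_1$,
\begin{equation}\label{eq:step2}
\av{g}_{E_r'}\le2F_r(\alpha).
\end{equation}

\emph{Step 3: average over the past row.} Condition on $x$, on $M_t$, and on the rows after time $t-u$. This fixes the coordinates and the functions $f_r$. By Bayes' rule, the conditional density of $a$ is its original density multiplied by $g^+(x)/g(x)$, viewed as a function of $a$. Hence the conditional expectation of
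\[
\frac{g(x)}{g^+(x)}\,\mathbf{1}\{|a|\le\Lambda\}\prod_{r=0}^{d-2}F_r(\alpha)
\]
is at most $e^{KN}\int_{|a|\le\Lambda}\prod_rF_r(\alpha)\,da$. Use Lemma~\ref{lem:sweep} for $\alpha_1,\dots,\alpha_{d-1}$. Each of the other $N-n(d-1)$ real coordinates of $a$ ranges over an interval of length $2\Lambda$. So, typically,
\begin{equation}\label{eq:step3}
\prod_{r=0}^{d-2}F_r(\alpha)\le\frac{g^+(x)}{g(x)}\,\Lambda\,e^{KN}(2\Lambda)^N\prod_{r=0}^{d-2}Q_r,
\qquad Q_r=\int_{E_r}g(x+\xi)\,\psi(\xi_{r+1})\,d\xi,
\end{equation}
where
\[
\psi(s)=\frac{\mathbf{1}\{\theta\le|s_k|\le2\sqrt n\text{ for all }k\}}{\Nm(s)} .
\]
The upper cutoff in $\psi$ changes nothing, since $\Omega$ has diameter at most $2\sqrt n$.

\emph{Step 4: average over the solution.} Now condition on $M_t$, the rows after time $t-u$, and the coset $x+E_r$. On this coset, $x$ has a density proportional to $g$. Choose an origin in the coset. For $s\in\bA$, let $G(s)$ be the integral of $g$ over the translate of $E_{r+1}$ on which coordinate $r+1$ equals $s$. The corresponding coordinate $s(x)$ of $x$ has density $G/\int G$. Since $\psi$ is even,
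\[
\av{g}_{E_{r+1}}=G(s(x)),\qquad Q_r=(G*\psi)(s(x)).
\]
The conditional expectation of $Q_r/\av{g}_{E_{r+1}}$ is therefore at most
\[
\frac{\int G*\psi}{\int G}=\int\psi\le\Big(2\pi\ln\frac{2\sqrt n}{\theta}\Big)^n\le e^{Cn\lambda}.
\]
The last inequality uses $S\le nVb$. So, typically,
\begin{equation}\label{eq:step4}
Q_r\le\Lambda\,e^{Cn\lambda}\,g(x)\,D_t(u,r+1).
\end{equation}

Combining \eqref{eq:step1}--\eqref{eq:step4}, the left side of \eqref{eq:onerow} is at most
\[
\frac{g^+(x)}{g(x)}\,\Lambda\,e^{KN}(2\Lambda)^N\big(2\Lambda^2e^{Cn\lambda}\big)^{d-1}.
\]
Since $K\le\lambda$, $\ln\Lambda\le C_0\lambda$ and $nd\le N$, this proves \eqref{eq:onerow}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Put $v_t(w)=\ln D_t(0,w)$ for $1\le w\le\ell-1$, and let $T'=T+\ell$.

The past window at time $t$ is the future window at time $t-w$. Let $E=E(t-w,t]$. The state $M_t$ is determined by $M_{t-w}$, the rows after time $t-w$, and the coset $x+E$. Hence so is the function $q=g_{t,w}/\av{g_{t,w}}_E$, and $q(x)=1/D_t(w,0)$. Fact~\ref{fact:posterior}(i), applied at time $t-w$, shows that typically
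\[
D_{t-w}(0,w)\le\Lambda\,D_t(w,0).
\]
Together with Lemma~\ref{lem:window}, this gives
\[
\sum_{w=1}^{\ell-1}\big(v_{t-w}(w)-v_t(w)\big)\le S\ln2+Cn\ell^2\lambda\qquad(1\le t\le T').
\]
Sum over $t$. For each $w$, only $w$ terms survive at each end:
\begin{equation}\label{eq:telescope}
\sum_{w=1}^{\ell-1}\Bigg(\sum_{s=1-w}^{0}v_s(w)-\sum_{s=T'-w+1}^{T'}v_s(w)\Bigg)\le T'\big(S\ln2+Cn\ell^2\lambda\big).
\end{equation}

For $s\le0$ we have $g_{s,0}=1_\Omega$. Fact~\ref{fact:posterior}(iii) shows that typically $v_s(w)\ge-CN\lambda$.

In the second inner sum $s\ge T$, so $M_s$ determines the output $\tilde x$. The coset $x+E(s,s+w]$ has real dimension $n(\ell-w)$. On it, the function
\[
q(x')=(2\sqrt n\,\varepsilon)^{-n(\ell-w)}\,\mathbf{1}\{|x'-\tilde x|\le\sqrt n\,\varepsilon\}
\]
has integral at most $1$. By Fact~\ref{fact:posterior}(i), typically $q(x)D_s(0,w)\le\Lambda$. If the solver succeeds, it follows that
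\[
v_s(w)\le-n(\ell-w)\ln(1/\varepsilon)+CN\lambda .
\]

There is an outcome on which the solver succeeds and all the typical events hold. On that outcome, \eqref{eq:telescope} yields
\[
n\sum_{w=1}^{\ell-1}w(\ell-w)\ln\frac1\varepsilon\le T'\big(S\ln2+Cn\ell^2\lambda\big)+Cn\ell^3\lambda .
\]
The last term can be absorbed into the first, because $T'\ge\ell$. Dividing by $\ln2$ and using \eqref{eq:V} proves \eqref{eq:lower}.
\end{proof}

\subsection{The sharp tradeoff}

\begin{corollary}\label{cor:sharp}
Fix $\delta\in(0,1)$. Let $S^*$ be the least memory with which some solver reaches error $\varepsilon$ with probability $\delta$ from $T$ row slices.
\begin{enumerate}
\item[(a)] For Gaussian row slices,
\[
T S^*=(1+o(1))\,\frac{n\ell^3}{6}\log_2\frac1\varepsilon
\]
along every sequence of parameters with
\[
\frac T\ell\to\infty,\qquad\frac{Tp}{\ell^2}\to0,\qquad\frac{\ell\,b}{T\ln(nT)}\to\infty .
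\]
The tube length $n\ge1$ may be bounded or growing.
\item[(b)] For every distribution satisfying Assumption~\ref{ass:density}, and for fixed $n,\ell,p$ and $T\ge2\ell$,
\[
\frac{nV}{T+\ell}\le\liminf_{\varepsilon\to0}\frac{S^*}{b}\le\limsup_{\varepsilon\to0}\frac{S^*}{b}\le\frac{nV}{T-\ell+1}+n\ell p .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower} with Fact~\ref{fact:regular} for $\delta'=1-\delta$. In the Gaussian case this gives \eqref{eq:summary}. In (a) we eventually have $p\le\ell\le T$, so the logarithmic factors are $O(\ln(nTb))$. Relative to $nVb/T$, the remaining terms have orders $\ell/T$, $Tp/\ell^2$ and $T\ln(nTb)/(\ell b)$. The first two tend to zero by hypothesis. For the third, write $b=h(T/\ell)\ln(nT)$ with $h\to\infty$. Then $\ln b\le\ln h+2\ln(nT)$, so this term also tends to zero. In (b), $\kappa$ does not depend on $\varepsilon$, and $\lambda=O(\ln b)$.
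\end{proof}

\begin{remark}
The leading term does not depend on $\delta$. In the regime of (a), a solver whose memory is a fixed fraction below the threshold succeeds with probability tending to zero. The bounds in (b) do not depend on the row distribution. Its conditioning enters only through $K$ and $\ln\kappa$, which affect lower-order terms as $\varepsilon\to0$.
\end{remark}

\section{Comparisons}
The comparisons below follow from the theorems. Throughout, the rows are Gaussian and the success probability is fixed.

\subsection{TRK and optimal solvers}
At each frequency, the update \eqref{eq:trk} removes the component of the error along a uniformly random line in $\F_k^\ell$. Starting from zero, TRK therefore satisfies
\[
\E\norm{\cX^t-\cX}_F^2=(1-1/\ell)^t\norm{\cX}_F^2,
\]
and $O(\ell b)$ slices suffice. By Theorem~\ref{thm:lower}, every solver with $S\le n\ell^2\lambda$ has $T+\ell\ge c\,\ell b/\lambda$. So with this much memory, no block method, momentum scheme or other one-pass algorithm improves on TRK by more than a logarithmic factor, apart from the additive $\ell$. Well above this level, and within the regime of Corollary~\ref{cor:sharp}, the optimal number of slices is inversely proportional to the memory.

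At very high precision, even linear memory is above this level. Take $p=1$ and $S=2n\ell b$, which is twice the size of the answer. Let $\ell\to\infty$ with $b\gg\ell\ln(n\ell)$. Then GWE needs at most $(1+o(1))\ell^2/6$ slices, however large $b$ is, and every solver needs at least $(1-o(1))\ell^2/12$. The answer takes up a constant share of the memory here, and our bounds do not determine the constant.

\subsection{Tensor and matrix measurements}
One experiment in \cite{MM} compares row slices with unstructured Gaussian rows of length $n\ell$, which take the same storage. The unstructured problem is our problem with $(n,\ell)$ replaced by $(1,n\ell)$. When Corollary~\ref{cor:sharp}(a) applies to both problems, the optimal products $TS$ are asymptotically
\[
\frac{n\ell^3b}{6}\quad\text{for row slices},\qquad\frac{n^3\ell^3b}{6}\quad\text{for unstructured rows}.
\]
With equal memory, the best matrix solver thus reads asymptotically $n^2$ times as many rows as the best tensor solver reads slices. One factor $n$ arises because a slice carries $n$ scalar equations. The other arises because structured equations are cheaper to remember.

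\subsection{Joint and separate treatment of the Fourier systems}
GWE treats the frequencies separately, while Theorem~\ref{thm:lower} allows any joint encoding. So the separate treatment suggested in \cite{MM} is optimal to leading order in the regime of Corollary~\ref{cor:sharp}.

Sharing the memory does reduce the overhead of GWE. Divide the frequencies into $J$ groups of total real dimension at most $n/J+2$ each. Run GWE on one group at a time, for $T_0=\lfloor T/J\rfloor\ge2\ell$ slices, and store the finished solutions. The proof of Theorem~\ref{thm:upper} applies to each frequency. With $\lambda'=\ln(n\ell pT)$, it bounds the memory by
\[
\Big(\frac nJ+2\Big)\Big(\frac{Vb}{T_0-\ell+1}+O\big(\ell(\ell+p)\lambda'\big)\Big)+n\ell p\,\big(b+O(\lambda')\big).
\]
Suppose that $n\ge T/\ell$ and $\ell\ll T\ll\ell^2/p$, and let $T_0/\ell$ tend to infinity slowly. Then this bound is $(1+o(1))n\ell^3b/(6T)$ as soon as $b\gg\ln(nT)$. Long tubes therefore make the upper bound available at much lower precision. We do not have a matching lower bound in this larger range.

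\section{Conclusion}
For Gaussian t-product systems streamed once, in the high-precision regime of Corollary~\ref{cor:sharp}, the optimal product of slices and memory is asymptotically $n\ell^3\log_2(1/\varepsilon)/6$. Graded window elimination attains it. The lower bound holds for all algorithms and needs only a bounded density and finite variance.

The leading constant remains open near the ends of this regime: when $T$ is comparable to $\ell$, when the memory is comparable to the size of the answer, and when it is within a logarithmic factor of $n\ell^2$ bits. The last case is the one in which tensors may differ most from matrices. With long tubes, one can run GWE on a few frequencies at a time and TRK on all the others. It would be interesting to know whether this combination is optimal. Another question is how the constant changes when slices may be read more than once.

\appendix

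\section{Proofs of the matrix facts}\label{app:facts}

\subsection{Proof of Fact~\ref{fact:regular}}
\begin{proof}
There are at most $n\ell(T+1)$ leading principal submatrices to consider. If the rows have a density, all of them are almost surely invertible. This gives the first claim.

For Gaussian slices, the entries of each submatrix are independent real or circular complex Gaussians of variance $n$. The distance from one of its rows to the span of the others is the modulus of one such Gaussian. It is below $s$ with probability at most $s$. The smallest singular value is at least $\ell^{-1/2}$ times the least of these distances. Hence the inverse has norm above $\kappa$ with probability at most $\ell^{3/2}/\kappa$. Markov's inequality gives $\mathbb{P}(\norm{\mA_{t,k}}>\kappa)\le n\ell^2/\kappa^2$. A union bound completes the proof.
\end{proof}

\subsection{Proof of Fact~\ref{fact:lu}}
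\begin{proof}
Let $\mG_j$ be the leading $j\times j$ submatrix of $\mG$. Since $\mL^{-1}\mG=\mU$, row $j$ of $\mL^{-1}$ is the last row of $\mG_j^{-1}$, padded with zeros. Its norm is at most $2\kappa$. So the rows of $\mU$ have norm at most $4\kappa^2$.

Column $j$ of $\mU^{-1}$ has the form $(z,1,0,\dots,0)$. The first $j-1$ entries of column $j$ of $\mL=\mG\mU^{-1}$ vanish. Hence $-\mG_{j-1}z$ consists of the first $j-1$ entries of column $j$ of $\mG$, and $|z|\le4\kappa^2$. So the columns of $\mL$ have norm at most $2\kappa(1+4\kappa^2)\le10\kappa^3$.
\end{proof}

\section{Removing thin slabs}\label{app:slab}
We prove \eqref{eq:step2}, using the notation of the proof of Lemma~\ref{lem:window}.

\begin{proof}
We first bound $\av{g}_{E_r'}$ from below. Since $g^+\le1$, inequality \eqref{eq:step1} gives $\av{g}_{E_r'}\ge g(x)\av{g^+}_{E_r'}/\Lambda$. By parts (ii) and (iii) of Fact~\ref{fact:posterior}, each of the following events is typical:
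\[
g(x)\ge\frac{2^{-S}}\Lambda,\qquad
\frac{\av{g^+}_{E_r'}}{\av{1_\Omega}_{E_r'}}\ge\frac{2^{-S}}\Lambda,\qquad
\av{1_\Omega}_{E_r'}\ge\frac{(nN)^{-N/2}}\Lambda .
\]
Therefore
\begin{equation}\label{eq:mass}
\av{g}_{E_r'}\ge4^{-S}e^{-CN\lambda}.
\end{equation}

Next we bound the mass that was removed. Put $\zeta=e^{-KN}(2\Lambda)^{-N-1}$. The row $a$ is independent of the rows that define the coordinates. So, for each $k$,
\[
\mathbb{P}\big(|\alpha_{d,k}|<\zeta,\ |a|\le\Lambda\big)\le e^{KN}\cdot2\zeta\cdot(2\Lambda)^{N}=1/\Lambda .
\]
We include the complements of these events among the typical events. Then $|\alpha_{d,k}|\ge\zeta$ for every $k$.

Since $r+1<d$, the part of $E_r'$ at frequency $k$ contains the vector with $\xi_{r+1,k}=\alpha_{d,k}$, $\xi_{d,k}=-\alpha_{r+1,k}$ and all other coordinates zero. Its norm is at most $\Lambda$. Hence the functional $\xi\mapsto\xi_{r+1,k}$ has norm at least $\zeta/\Lambda$ on $E_r'$.

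The function $\xi\mapsto g(x+\xi)$ is at most $1$ and vanishes for $|\xi|>2\sqrt n$. So its integral over the union of the slabs $\{\xi\in E_r':|\xi_{r+1,k}|<\theta\}$ is at most
\[
n\cdot\frac{2\theta\Lambda}{\zeta}\cdot(4\sqrt n)^N\le\theta\,e^{CN\lambda}.
\]
The constants here and in \eqref{eq:mass} do not depend on $C_1$. With $\theta=4^{-S}e^{-C_1N\lambda}$ and $C_1$ large, the removed mass is at most half of $\av{g}_{E_r'}$. This proves \eqref{eq:step2}.
\end{proof}

\end{document}
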